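# A short proof of norm concentration for the fly's random projection

Claude

*Autonomous unpublished manuscript*

**Dasgupta, Stevens and Navlakha modeled the expansion step of fly olfaction by a random 0/1 matrix with independent entries. They showed that $O(d)$ rows make the squared length of a fixed projected input concentrate around its mean, where $d$ is the input dimension. This note gives a shorter proof, which compares two independent rows and factors a difference of squares. It needs no fourth-moment expansion and no centering. When a row has between $1$ and $d-1$ ones on average, $(3d+12)/(\epsilon^2\delta)$ rows give relative error at most $\epsilon$ with probability at least $1-\delta$, and spread-out inputs need fewer. The same factorization also gives a bound that is logarithmic in $1/\delta$.**

A fruit fly encodes an odor by the firing rates of about 50 types of projection neurons, normalized so that different odors have about the same total activity. Each of roughly 2000 Kenyon cells adds up a few of these rates, chosen at random. Inhibition then silences all but the most active cells. Dasgupta, Stevens and Navlakha (*1*) interpreted this circuit as a hash function for similarity search.

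Their mathematical results concern the summation step, a random linear map from $x\in\mathbb R^d$ to $y\in\mathbb R^m$. They first show that it preserves squared distances between normalized inputs in expectation, up to scale. Their main theorem says that, for a fixed input, $m=O(d)$ cells suffice for

$$(1-\epsilon)\,\mathbb E\|y\|^2\;\le\;\|y\|^2\;\le\;(1+\epsilon)\,\mathbb E\|y\|^2 \tag{1}$$

to hold with high probability.

**Contributions.** This note offers the following:

1. A self-contained proof of Eq. 1 in a few lines, for every fixed real input and with explicit constants (Theorem 1 and Corollary 1).

2. A second use of the same idea, which makes the failure probability exponentially small in $m$ (Theorem 2). The first proof does not depend on it.

All proofs appear in full in the Supplement below.

**The relationship between concentration, fourth moments, and pairs of Kenyon cells.** The quantity $\|y\|^2$ is a sum of $m$ independent copies of $A^2$, where $A=\sum_i a_ix_i$ is the activity of one cell and the $a_i$ are random bits. By Chebyshev's inequality, it is enough to bound the variance of $A^2$. This reduction is standard for linear sketches (*2*).

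The usual way to find that variance is to expand $\mathbb EA^4$ and sort the quadruples of indices into five patterns, according to which indices coincide. Li and Zhang (*3*) write this out for centered bits, where three of the five sums vanish. The fly's bits are not centered, so a general input also produces mixed terms, such as $(\sum_i x_i)(\sum_i x_i^3)$, that must be estimated in turn.

A second cell makes this bookkeeping unnecessary. If $B=\sum_i b_ix_i$ is its activity, then

$$A^2-B^2=\sum_i (a_i-b_i)\,x_i\,(A+B).$$

The total $A+B$ does not record which of the two cells received a given connection, and this makes the $d$ terms on the right orthogonal. The variance becomes a single sum of nonnegative second moments, each bounded by the triangle inequality.

**Deriving the concentration properties of the fly's projection.** Let $M$ be an $m\times d$ matrix whose entries are independent, equal to $1$ with probability $p\in(0,1)$ and to $0$ otherwise. Fix a nonzero $x\in\mathbb R^d$ (for $x=0$, Eq. 1 is trivial), and write

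$$y=Mx,\qquad v=p(1-p),\qquad \rho=\frac{\sum_i x_i^4}{\|x\|^4}\le 1,$$

where $\|\cdot\|$ is the Euclidean norm. The ratio $\rho$ equals $1$ when $x$ has one nonzero coordinate, and $1/d$ when all coordinates have the same magnitude. Throughout, $0<\epsilon,\delta<1$.

The first statement is the expectation formula of (*1*), with the role of normalization made explicit.

**Lemma 1.** *Each coordinate of $y$ satisfies $\mathbb Ey_j^2=v\|x\|^2+p^2(\sum_i x_i)^2\ge v\|x\|^2$. If two inputs $x,x'$ have the same coordinate sum, then*

$$\mathbb E\|Mx-Mx'\|^2=mp(1-p)\|x-x'\|^2.$$

The concentration results need no normalization.

**Theorem 1.** *Eq. 1 holds with probability at least $1-\delta$ whenever*

$$m\;\ge\;\frac{6+3\rho/v}{\epsilon^2\delta}.$$

In the fly, $p=c/d$, where $c\approx6$ is the mean number of connections per cell. This gives the main theorem of (*1*).

**Corollary 1.** *Let $p=c/d$ with $1\le c\le d-1$. Eq. 1 holds with probability at least $1-\delta$ under either of the conditions*

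$$m\ge\frac{3d+12}{\epsilon^2\delta}\qquad\text{or}\qquad m\ge\frac{5\,(2c+d\rho)}{\epsilon^2\delta}.$$

The first condition is the $O(d)$ statement in the main text of (*1*), which gives no constants. The second is the explicit bound in that paper's supplement as I recall it. I have not been able to recheck it against that text, and no proof here relies on the recollection.

When $c=d$, the matrix is deterministic and Eq. 1 is trivial. Otherwise, some restriction on $c$ is necessary. For $x=(1,-1,0,\dots,0)$ and fixed $m$, the probability that $y=0$ tends to $1$ as $c$ approaches $0$ or $d$.

Comparing two whole matrices, instead of two rows, improves the dependence on $\delta$.

**Theorem 2.** *Eq. 1 holds with probability at least $1-\delta$ whenever*

$$m\;\ge\;\frac{12\ln(2/\delta)}{v\,\epsilon^2}.$$

For example, take $n$ inputs with a common coordinate sum, and let $m\ge12\ln(n^2/\delta)/(v\epsilon^2)$. Apply Lemma 1, Theorem 2 and a union bound to their differences. With probability at least $1-\delta$, the map $M/\sqrt{mv}$ then preserves all pairwise squared distances within a factor of $1\pm\epsilon$.

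**Discussion.** The model, Lemma 1 and the concentration theorem are due to Dasgupta, Stevens and Navlakha (*1*). As with their theorem, the results here concern the linear step. They make no claim about the winner-take-all step or about collision probabilities of the final tags.

The closest later analysis I know is that of Li and Zhang (*3*). They compute the exact variance for the centered matrix, with entries $M_{ji}-p$, by the fourth-moment expansion, and obtain exponential tails using Bennett's inequality. Their matrix acts like $M$ on inputs whose coordinates sum to zero. The dependence of the variance on $\sum_i x_i^4$ was already known for sparse signed projections (*4*). Elementary treatments also exist for centered sparse projections (*5*) and for quadratic forms in sub-Gaussian variables (*6*).

Introducing an independent copy and exchanging coordinates is classical symmetrization (*7*). The Efron–Stein inequality (*8*) would give an upper bound of the same shape as Eq. 2 below. Here, one exchange gives an equality, without that theorem. The order of the bound in Theorem 2 is not new either: it follows from Talagrand's concentration inequality for convex Lipschitz functions (*9*), and related bounds for sub-Gaussian matrices appear in (*10*). What this note adds is the direct argument from the difference of squares, which I have not seen used for this problem.

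## References and Notes

1. S. Dasgupta, C. F. Stevens, S. Navlakha, *Science* **358**, 793 (2017).
2. N. Alon, Y. Matias, M. Szegedy, *J. Comput. Syst. Sci.* **58**, 137 (1999).
3. W. Li, S. Zhang, Binary random projections with controllable sparsity patterns, arXiv:2006.16180 (2020).
4. P. Li, T. J. Hastie, K. W. Church, Very sparse random projections, *Proc. KDD '06* (2006).
5. A. Garivier, E. Pilliat, On sparsity and sub-Gaussianity in the Johnson–Lindenstrauss lemma, arXiv:2409.06275 (2024).
6. I. Ziemann, An elementary proof of the Hanson–Wright inequality, arXiv:2509.00881 (2025).
7. M. Ledoux, M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).
8. B. Efron, C. Stein, *Ann. Statist.* **9**, 586 (1981).
9. M. Talagrand, *Publ. Math. IHÉS* **81**, 73 (1995).
10. H. Jeong, X. Li, Y. Plan, Ö. Yılmaz, Sub-Gaussian matrices on sets: optimal tail dependence and applications, arXiv:2001.10631 (2020).

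## Supplement

**Proof of Lemma 1.** The sum $y_j=\sum_iM_{ji}x_i$ has mean $p\sum_ix_i$ and variance $v\|x\|^2$, which gives the first formula. For the second, apply the first to $x-x'$ and sum over $j$. ∎

**Proof of Theorem 1.** Let $a$ and $b$ be independent copies of a row of $M$, and put $A=a\cdot x$ and $B=b\cdot x$. Then

$$A^2-B^2=\sum_iT_i,\qquad T_i=(a_i-b_i)\,x_i\,(A+B).$$

Exchanging $a_i$ with $b_i$ preserves the joint distribution, negates $T_i$, and fixes every other $T_k$. Hence $\mathbb E\,T_iT_k=0$ for $i\ne k$.

The term $T_i$ vanishes unless $a_i+b_i=1$, so in it we may replace $A+B$ by

$$S_i=x_i+\sum_{k\ne i}(a_k+b_k)x_k,$$

which is independent of $(a_i,b_i)$. Since $\mathbb E(a_i-b_i)^2=2v$,

$$\operatorname{Var}(A^2)=\tfrac12\,\mathbb E(A^2-B^2)^2=v\sum_i x_i^2\,\mathbb ES_i^2. \tag{2}$$

Now $|S_i|\le|A|+|B|+|x_i|$, so $\mathbb ES_i^2\le6\,\mathbb EA^2+3x_i^2$. Using $\mathbb EA^2\ge\operatorname{Var}A=v\|x\|^2$, we get

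$$\frac{\operatorname{Var}(A^2)}{(\mathbb EA^2)^2}\;\le\;\frac{6v\|x\|^2}{\mathbb EA^2}+\frac{3v\sum_ix_i^4}{(\mathbb EA^2)^2}\;\le\;6+\frac{3\rho}{v}.$$

Finally, $\|y\|^2$ is a sum of $m$ independent copies of $A^2$. By Chebyshev's inequality, Eq. 1 fails with probability at most $(6+3\rho/v)/(m\epsilon^2)\le\delta$. ∎

**Proof of Corollary 1.** Here $d\ge2$, and

$$\frac1v=\frac{d^2}{c(d-c)}\le\frac{d^2}{d-1}\le d+2.$$

Thus $6+3\rho/v\le6+6\rho+3d\rho$. Since $\rho\le1$, this is at most $3d+12$. Since $6\rho\le4+2d\rho$ and $c\ge1$, it is also at most $10c+5d\rho$. ∎

This completes the proof of the theorem of (*1*). What remains is the extension.

**Proof of Theorem 2.** By scaling, assume $\|x\|=1$. Then $\mu=\mathbb E\|y\|^2\ge mv$ by Lemma 1. Let $N$ be an independent copy of $M$, and put $w=Nx$. Let $u=(y+w)/\|y+w\|$, with $u=0$ if $y+w=0$, and define

$$R=u\cdot(y-w)=\sum_{j,i}(M_{ji}-N_{ji})\,x_iu_j.$$

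The difference of squares now reads $\|y\|^2-\|w\|^2=R\,\|y+w\|$. Since $\|y+w\|\le\|y\|+\|w\|$, it follows that $\big|\|y\|-\|w\|\big|\le|R|$.

Condition on $M+N$. This fixes $u$ and the set of positions where $M$ and $N$ differ. At those positions, the differences $M_{ji}-N_{ji}$ are independent fair signs. Using $1\le\cosh t\le e^{t^2/2}$, we have for every real $\lambda$

$$\mathbb E\,[\cosh(\lambda R)\mid M+N]\;\le\;\prod_{j,i}\cosh(\lambda x_iu_j)\;\le\;e^{\lambda^2/2}.$$

For fixed $y$, the function $t\mapsto(\|y\|-\sqrt t)^2=\|y\|^2-2\|y\|\sqrt t+t$ is nonnegative and convex on $t\ge0$. Hence $t\mapsto\cosh\big(\lambda(\|y\|-\sqrt t)\big)$ is also convex, being a power series in that function with nonnegative coefficients. Jensen's inequality, applied to $t=\|w\|^2$, gives

$$\mathbb E\cosh\big(\lambda(\|y\|-\sqrt\mu)\big)\;\le\;\mathbb E\cosh\big(\lambda(\|y\|-\|w\|)\big)\;\le\;e^{\lambda^2/2}.$$

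For $r>0$, Markov's inequality with $\lambda=r$ yields

$$\Pr\Big[\,\big|\|y\|-\sqrt\mu\big|\ge r\Big]\;\le\;2e^{-r^2/2}.$$

Take $r=\epsilon\sqrt{\mu/6}$, so that the right side is at most $2e^{-\epsilon^2mv/12}\le\delta$. Outside this event,

$$\big|\|y\|^2-\mu\big|\;\le\;r\,(2\sqrt\mu+r)\;\le\;\Big(\tfrac2{\sqrt6}+\tfrac16\Big)\epsilon\mu\;<\;\epsilon\mu,$$

which gives Eq. 1. ∎
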